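\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\lo}{\underline{\eta}}
\newcommand{\hi}{\overline{\eta}}

\begin{document}

\title{Criminal Property Rights by Counting: A Short Proof for Three Exploration Patterns, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit the main result of Campana, Giovannetti, Pin and Rozzi, which ranks concentration, violence and streaks across three areas exploited by three organized crime groups (OCGs). We derive all their rankings from three exploration patterns by short counting arguments, measuring streaks by direct returns to an area. For high and intermediate activity, we show that the corresponding pattern is played in a stationary equilibrium on the whole stated range, when OCGs hold Bayesian beliefs and maximize the payoff of each trip. For low activity, we prove the rankings only when OCGs always search in order of revenue. This falls short of an equilibrium statement, which we show to be false in general: when the best area is valuable enough, no stationary equilibrium keeps the worst area free of violence, under either Bayesian beliefs or the original belief formula.

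\noindent\textsc{Keywords: Criminal property rights $|$ Territorial violence $|$ Sequential search $|$ Flow balance}
\end{abstract}

\section{Introduction}

No court will protect a group's claim to a drug market. Such a claim may be respected all the same, if rivals expect to find the place taken and prefer to avoid the encounter. \citet{cgpr}, henceforth CGPR, turn this idea into a model in which three organized crime groups (OCGs) make repeated trips to a city with three areas. Their main result, stated in their Propositions 1--3, ranks the areas by concentration, violence and streak length. When trips are frequent, every area has an owner. At intermediate frequencies only the middle area has one, and at low frequencies none does.

In this paper, we give a short proof of these rankings for three exploration patterns, one for each range, modeled on the behavior that CGPR describe. CGPR start from a formula for beliefs, derive an index that orders the areas, and then derive the patterns (their Lemmas D.1--D.3). Our proof uses neither the formula nor the index, and it does not solve for the joint distribution of the occupied areas. It rests on the fact that an area is entered as often as it is vacated, together with one symmetry argument. Incentives are checked by asking whether a single attempt on an area is worth its risk.

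We do not obtain the whole result as a statement about equilibrium. For high and intermediate activity we do, with the thresholds of CGPR and no further condition on revenues: the rankings hold in a stationary equilibrium where OCGs hold Bayesian beliefs and optimize trip by trip. We use Bayesian beliefs because the belief formula of CGPR, taken literally, contradicts their conclusion for high activity. For low activity we \emph{assume} that OCGs search in order of revenue. Some restriction is unavoidable there, since under either specification of beliefs the claimed ranking of violence fails in every stationary equilibrium when the top revenue is large. The supplementary materials of CGPR were not available to us. Our definitions and comparisons refer to their main text, and we know of no later proof of their result.

Our work owes to CGPR the model, the thresholds and the patterns. The observation that the last user of the best area goes back to it, and the use of $\eta/(1+\eta)$ as a benchmark for concentration, are also theirs. Related models of repeated competition for ranked resources are studied by \citet{hanaki} and surveyed by \citet{chakraborti}, and \citet{mulatier} report that property rights emerge when such a system is crowded. Search in a fixed order is known in queueing theory as ordered hunting, where counting overflows as we count collisions is standard \citep{cooper}. For Poisson arrivals, the fact that successive servers carry decreasing loads is due to \citet{messerli}. We prove directly the version for finitely many OCGs.

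We proceed as follows. Section~\ref{sec:mot} recalls the evidence behind the model. Section~\ref{sec:mod} states the results and their intuition, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Empirical Motivation}\label{sec:mot}

Using police records from Merseyside, U.K., CGPR find that the number of OCGs in an area and the violence they commit both rise with the volume of drug dealing. Spells of control by a single OCG are instead longer in areas of medium revenue than in the richest ones. The model gives this shape at intermediate activity, which is therefore the range that matters most for their application.

\section{A Counting Approach to Property Rights}\label{sec:mod}

\subsection{The model with 3 OCGs and 3 areas}

Each OCG alternates between home and the city, leaving home at exponential rate $\eta>0$ and returning at rate $1$. We call this process its \emph{clock}. The three clocks are independent, and each OCG is in the city with stationary probability
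\[
a=\frac{\eta}{1+\eta}.
\]
On each \emph{trip}, an OCG chooses an order of the areas and tries them instantaneously in that order. Every occupied area it tries is a \emph{collision} and costs it $c>0$. It \emph{stays} in the first free area $m$ until it goes home, and earns $u_m$, where $u_1>u_2>u_3>c$. It observes only its own clock and whether the areas it tries are occupied. The thresholds of CGPR are
\[
\lo=\max\Big\{\frac{u_1-u_2}{c},\frac{u_2-u_3}{c}\Big\},\qquad \hi=\frac{u_1-u_3}{c}.
\]

We consider only stationary play, which runs from the infinite past and has a time-invariant law. An \emph{equilibrium} is stationary play in which, almost surely, each chosen order maximizes the expected payoff of the current trip, given everything the OCG has observed.

\paragraph{OCGs' Exploration Patterns.} We attach one pattern to each range of $\eta$.
\begin{itemize}
\item \textbf{H} ($\eta>\hi$). Each OCG has an area of its own and always starts from it.
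\item \textbf{M} ($\lo<\eta<\hi$). One OCG always starts from area 2. The other two, the \emph{contenders}, use the orders $(1,3,2)$ and $(3,1,2)$. For some finite $T$, a contender uses $(3,1,2)$ only if its latest visit to area 1 was a collision less than $T$ time units ago.
\item \textbf{L} ($\eta<\lo$). Every OCG always uses $(1,2,3)$.
\end{itemize}
Pattern M allows any choice between the two orders in the period after a collision. Pattern L is more restrictive than the description in CGPR, where an OCG may sometimes skip area 1.

\paragraph{Equilibrium Analysis.} The first two patterns arise in equilibrium throughout their ranges.

\begin{lemma}\label{lem:eq}
$\text{ }$
\begin{itemize}
\item If $\eta>\hi$, pattern H is an equilibrium.
\item If $\lo<\eta<\hi$, pattern M is an equilibrium when a contender uses $(3,1,2)$ exactly if its latest visit to area 1 was a collision less than $T^*$ time units ago, where
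\[
T^*=\frac{1}{1+\eta}\log\frac{1+\hi}{\hi-\eta}.
\]
\end{itemize}
\end{lemma}

The odds of finding an owner in its area are $\eta$ to $1$, so an intrusion pays only if it raises revenue by more than $c\eta$. In the intermediate range, only the step from area 3 to area 1 is that large. After a collision, the loser waits until the odds have fallen to $\hi$. These strategies use only the time and outcome of a latest visit, so they respect the limited memory assumed by CGPR.

\paragraph{Concentration Levels.} Let $O_m$ be the probability that area $m$ is occupied.

\begin{proposition}\label{prop:O}
$\text{ }$
\begin{itemize}
\item Under H, $O_1=O_2=O_3$.
\item Under M and under L, $O_1>O_2>O_3$.
\end{itemize}
\end{proposition}

Under M, returns by the latest occupant would alone keep area 1 busy a fraction $a$ of the time, and takeovers add to this. Under L, two adjacent areas are treated alike except when both are empty, in which case the better one fills first.

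\paragraph{Violence Levels.} Let $V_m$ be the expected number of collisions in area $m$ per unit of time.

\begin{proposition}\label{prop:V}
$\text{ }$
\begin{itemize}
\item Under H, $V_1=V_2=V_3=0$.
\item Under M, $V_1>0$ and $V_2=V_3=0$.
\item Under L, $V_1>V_2>0$ and $V_3=0$.
\end{itemize}
\end{proposition}

Under M, only one contender at a time has any use for area 3. Under L, the collisions in an area correspond one to one to the trips that end in a worse area.

\paragraph{Streak Length.} In the discussion of their Proposition 3, CGPR treat a streak as broken both by a collision and by a decision to start elsewhere. Accordingly, we define a \emph{streak} in area $m$ as a maximal run of consecutive trips of one OCG that end in $m$, in which every trip after the first also starts from $m$.\footnote{This formalization is ours. The empirical indicator of CGPR, which counts days until a different OCG appears in the area, is another quantity, and we make no claim about it.} The mean streak $R_m$ is the rate of trips ending in $m$ divided by the rate at which streaks begin there, with $R_m=\infty$ if the latter is zero.

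\begin{proposition}\label{prop:R}
$\text{ }$
\begin{itemize}
\item Under H, $R_1=R_2=R_3$.
\item Under M, $R_2>R_1>R_3$.
\item Under L, $R_1>R_2\ge R_3$.
\end{itemize}
\end{proposition}

Under M, the trip that breaks a streak in area 1 opens one in area 3. Area 3 thus has at least as many streaks as area 1, and fewer trips to fill them.

\paragraph{Comparative Statics.} CGPR also state two corollaries on jumps at the thresholds, which we do not claim. In the equilibrium of Lemma~\ref{lem:eq}, the collisions of a contender are at least $T^*$ apart. Hence $V_1\le 2/T^*\to0$ as $\eta\uparrow\hi$, and violence does not jump at $\hi$.

\subsection{Limits of the result}

CGPR let OCGs try the areas in decreasing order of
\begin{equation}\label{eq:rule}
u_m-\frac{c}{q_m},\qquad
q_m=p_m\big(1-e^{-s_m/(1-p_m)}\big)+(1-z_m)\,e^{-s_m/(1-p_m)}.
\end{equation}
Here $p_m=1-O_m$, and $s_m$ is the time since the OCG last saw area $m$. We have $z_m=1$ if it then collided there and $z_m=0$ if it left the area after a stay. The next result is not used in the proofs of the previous ones. It shows why we depart from \eqref{eq:rule} and why Lemma~\ref{lem:eq} has no third case.

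\begin{proposition}\label{prop:no}
$\text{ }$
\begin{enumerate}
\item[(i)] In stationary play that follows \eqref{eq:rule}, $O_1=O_2=O_3$ implies $V_1>0$.
\item[(ii)] Fix $\eta,c,u_2,u_3$. If $u_1$ is large enough, then $\eta<\lo$, and $V_3>0$ in every equilibrium and in all stationary play that follows \eqref{eq:rule}.
\end{enumerate}
\end{proposition}

By (i), the conclusions of CGPR on concentration and violence for $\eta>\hi$ cannot both hold under \eqref{eq:rule}. The formula makes an owner doubt that its area is free even though nobody else goes there. Bayesian beliefs remove this doubt and give the intended threshold. By (ii), their conclusion that $V_3=0$ for $\eta<\lo$ fails under both specifications. An OCG that has just seen a rival in area 2 will try area 3 before it, and will sometimes find area 3 taken.

\section{Discussion}\label{sec:disc}

The configuration that CGPR associate with Merseyside has a contested best area and a peaceful, owned middle area. With Bayesian OCGs that optimize trip by trip, it is an equilibrium outcome on their entire intermediate range. Its rankings hold for every version of pattern M, so they do not depend on how quickly an OCG regains confidence after a collision.

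We have shown existence of these equilibria and make no claim of uniqueness. For low activity, the rankings are valid for search in order of revenue, but they are not a general property of equilibrium. We leave open for which revenues they hold in an equilibrium of that range.

\appendix

\section{Proofs of the Rankings}

We use three facts.

\emph{Flow balance.} An occupant leaves at rate 1, so stays in area $m$ end at rate $O_m$. By stationarity they also begin at rate $O_m$. Moreover $O_m\ge a^3>0$, since all areas are occupied when all OCGs are in the city.

\emph{The holder.} Under M, a contender always finds one of areas 1 and 3 free, so it never reaches area 2. Call the current or most recent occupant of area 1 the \emph{holder}. Its latest visit there was a stay, so whenever it enters it starts from area 1 and finds it free. The holder is therefore always in area 1 or at home.

\emph{Takeovers.} Under M, suppose that both contenders, $A$ and $B$, have been home for longer than $T$. Suppose next that $A$ enters, $A$ leaves, $B$ enters, and $A$ enters. This sequence depends only on the clocks and occurs at a positive rate. All three trips start from area 1. So $B$ replaces $A$ as holder, and then $A$ collides in area 1, which ends its streak there.

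\begin{proof}[Proof of Proposition~\ref{prop:O}]
Under H, every $O_m$ equals $a$.

Under M, $O_2=a$ and $O_1+O_3=2a$. The holder is at home exactly when area 1 is free, so its entries occur at rate $\eta(1-O_1)$. Takeovers are further entries, and flow balance gives $O_1>\eta(1-O_1)$. Hence $O_1>a>O_3$.

Under L, fix $k\in\{1,2\}$ and let $N$ be the number of occupied areas among $k$ and $k+1$. An entering OCG ends in this pair exactly when $N<2$ and all better areas are occupied. So $N$ and the state of the remaining area form a Markov chain, whose rates do not depend on which member of the pair is occupied. When $N$ falls from 2 to 1, the area that remains occupied is decided by a fair coin, independent of this chain. When $N$ rises from 0 to 1, the occupied area is $k$. Therefore
\[
O_k-O_{k+1}=\Pr(N=1\text{ and the previous value of $N$ was }0).
\]
This is positive, as the event occurs after $k$ OCGs enter an empty city in succession.
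\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
An area tried by only one OCG has no collisions. This covers H, and area 2 under M. Under M, the holder neither tries nor occupies area 3, so the contenders never meet there and $V_3=0$. The takeover sequence gives $V_1>0$. Under L, a trip collides in area $m$ exactly when it ends in a worse area. By flow balance, $V_1=O_2+O_3$, $V_2=O_3$ and $V_3=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
Streaks in area $m$ begin and end at the same rate $b_m$, and $R_m=O_m/b_m$ by flow balance. Under H, every $R_m$ is infinite. Under M, $R_2=\infty$, and the takeover sequence gives $b_1>0$. A streak in area 1 can be broken only by a trip that collides there, and that trip opens a streak in area 3. Thus $b_1\le b_3$, and $O_1>O_3$ gives $\infty>R_1>R_3$. Under L, no trip starts from area 2 or 3, so $R_2=R_3=1$. Two consecutive trips of one OCG into an empty city occur at a positive rate, so $R_1>1$.
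\end{proof}

\section{Proof of Lemma~\ref{lem:eq}}

Both profiles define stationary play. This is clear for H. For M, once both contenders have been home for $T^*$, their subsequent play is determined by their two clocks, and such moments occur arbitrarily far in the past.

Suppose that an OCG has a fallback with expected payoff $W$, independent of the state of area $m$, and that $m$ is occupied with probability $x$. Trying $m$ before the fallback changes the payoff by $(1-x)(u_m-W)-xc$. Since $a=\eta(1-a)$,
\begin{equation}\label{eq:try}
\text{trying $m$ does not pay if } x\ge a \text{ and } u_m-W\le c\eta.
\end{equation}

\emph{Owners.} An owner's area is surely free. Take any order, and delete the areas listed before the owner's one at a time, beginning with the last. Under H, each is occupied with probability $a$, independently of earlier collisions, so by \eqref{eq:try} no deletion lowers the payoff. Under M, the owner of area 2 faces the stationary law of the contenders, who are independent of its clock. Deleting area 3 cannot hurt, because $u_3<u_2$. By the proof of Proposition~\ref{prop:O}, area 1 is occupied with probability $O_1>a$ if tried first, and with probability $a^2/O_3>a$ if tried after a collision in area 3. As $u_1-u_2<c\eta$, \eqref{eq:try} applies again.

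\emph{Contenders.} Let $x_0,x_1,x_3$ be the conditional probabilities that the other contender is at home, in area 1 and in area 3. The orders $(1,3,2)$ and $(3,1,2)$ yield, respectively,
\[
W_1=u_3+c\,[(x_0+x_3)\hi-x_1],\qquad W_3=u_3+c\,x_3(\hi-1).
\]

Suppose that the contender's latest visit to area 1 was a collision, $s$ time units ago. Its rival has been the holder ever since. Hence $x_3=0$, trips to area 3 have revealed nothing, and the rival's clock gives $x_1=a+(1-a)e^{-(1+\eta)s}$. So $W_3=u_3$, and $W_1\ge W_3$ exactly when $x_1\le\hi/(1+\hi)$, that is, when $s\ge T^*$.

Suppose instead that this visit was a stay, which must then have been the contender's previous trip. Its rival can now be at home or in area 1 only if it has been at home at some moment since that stay ended. Given that the first such moment was $s$ time units ago, the rival is in the city with probability $a(1-e^{-(1+\eta)s})<a$. Hence $x_1\le\eta x_0\le\hi x_0$, and $W_1\ge u_3+c\,x_3\hi\ge\max\{W_3,u_3\}$.

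In both cases the prescribed order is the better of the two and yields at least $u_3$. It remains to rule out trying area 2 first or second. That area is occupied with probability $a$, independently of the contenders. If it is tried first, the best fallback is worth at least $u_3$, as just shown. If it is tried after a collision, the remaining area is surely free and is again worth at least $u_3$. As $u_2-u_3<c\eta$, \eqref{eq:try} shows that neither attempt pays. \qed

\section{Proof of Proposition~\ref{prop:no}}

Note that $(1-a)^3\le p_m\le 1-a^3$ in any stationary play.

\emph{Part (i).} If the $p_m$ are equal, all the $q_m$ approach their common value as an OCG's time at home grows, uniformly in its memory. After a long enough absence, every OCG therefore starts from area 1. At a positive rate, two such OCGs enter an empty city one after the other, and the second collides.

\emph{Part (ii).} Let $\tau>0$ be small, to be chosen in terms of $\eta,c,u_2,u_3$ only. Call an OCG \emph{rested} if it has been at home for longer than $\tau$.

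\emph{Step 1: for $u_1$ large, a rested OCG starts from area 1.} Whatever it has observed, the city is empty with probability at least some $\delta=\delta(\eta,\tau)>0$. Compared with an order that starts elsewhere, one that starts from area 1 gains at least $u_1-u_2$ on this event, and never loses more than $u_2-u_3+2c$. Under \eqref{eq:rule}, the claim follows from $q_1\ge(1-a)^3(1-e^{-\tau})$.

Fix such a $u_1$ and suppose that $V_3=0$.

\emph{Step 2: a rested OCG whose last stay was in area 1 almost surely uses $(1,2,3)$.} Whatever it has observed, the following has positive conditional probability. Both rivals were in the city when it left. The one in area 3 is still there, while the one in area 2 went home, rested, and now occupies area 1. In that event the order $(1,3,2)$ would cause a collision in area 3.

\emph{Step 3: such an OCG sometimes strictly prefers $(1,3,2)$.} Exchange the roles of areas 2 and 3 in the event of Step 2. This shows that, at a positive rate, an OCG $Y$ collides in areas 1 and 2 and takes area 3. Call this time $0$, and let $X$ and $Z$ be the occupants of areas 1 and 2. With positive probability, the next four moves of $Y$ are to leave in $(0,\tau)$, return in $(2\tau,3\tau)$, leave in $(3\tau,4\tau)$ and return in $(5\tau,6\tau)$. Condition on these four times and on the observations of $Y$ up to time $0$.

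Let $F$ be the event that $Y$ finds area 1 free at its first return. On $F$, Step 2 requires the order $(1,2,3)$ at its second return. Let $P_S$ be the probability that $F$ occurs and that $S$ is the set of occupied areas at the second return. Given $F$, switching to $(1,3,2)$ gains
\begin{equation}\label{eq:gain}
\frac{cP_{\{1,2\}}-cP_{\{1,3\}}-(u_2-u_3)P_{\{1\}}}{\Pr(F)}.
\end{equation}
The event counted by $P_{\{1,2\}}$ occurs if the rivals' only moves up to time $6\tau$ are that $X$ leaves in $(0,\tau)$ and returns in $(4\tau,5\tau)$. The events counted by $P_{\{1,3\}}$ and $P_{\{1\}}$ need at least three moves: $X$ must leave, $Z$ must leave, and one of them must enter area 1. The rivals move at total rate at most $2(1+\eta)$, so
\[
P_{\{1,2\}}\ge\eta\tau^2e^{-12(1+\eta)\tau},\qquad
P_{\{1,3\}}+P_{\{1\}}\le\big(12(1+\eta)\tau\big)^3.
\]
Thus $\Pr(F)>0$, and \eqref{eq:gain} is positive for small $\tau$, which contradicts equilibrium.

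Under \eqref{eq:rule}, the same history gives $q_2\le6\tau/a^3$ and $q_3\ge(1-a)^3$. For small $\tau$, area 3 is then ranked above area 2, which contradicts Step 2. Neither choice of $\tau$ involves $u_1$. Finally, $\eta<\lo$ as soon as $u_1>u_2+c\eta$. \qed

\end{document}
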